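# Inclusion–Exclusion without Trimming: The Space Cost of Consistent Set Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any mergeable cardinality sketch can answer joint queries through the inclusion-exclusion principle, but the resulting sizes may be negative and have to be trimmed. This work determines how much space it takes to make trimming unnecessary. For relative error $\varepsilon\to0$ and failure probability $\delta<1/2$, the optimal size over all mergeable sketches is $\varepsilon^{-1/\delta+o(1)}$ if Venn diagrams of two sets must be nonnegative. For three sets it is $\varepsilon^{-1-2/\delta+o(1)}$, and further sets do not raise the exponent. The latter optimum is attained by SetSketch with a new estimator. For two sets and fixed $\varepsilon$, the size grows exponentially in $1/\delta$ with exact base $(1+\varepsilon)/(2\varepsilon)$. The two-set lower bound rests on an extension of Spitzer's random walk identity to superadditive functions.

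## 1 Introduction

Data sketches such as MinHash [3], HyperLogLog [10], and SetSketch [9] replace a large set by a short summary from which its size can be estimated. We consider four properties of a sketch and its estimator.

**Mergeability:** The sketch of a union can be computed from the sketches of its parts, even if they overlap.

**Accuracy:** For every fixed set, the relative error is at most $\varepsilon$ with probability at least $1-\delta$.

**Space efficiency:** The first two properties can be achieved by storing $O(\varepsilon^{-2}\log(1/\delta))$ hash values [1].

**Consistency:** The estimates for several sets and their unions could be the measures of actual sets. Equivalently, inclusion-exclusion assigns no negative size to a region of their Venn diagram.

The usual estimators lack the last property. Ertl [9, Section 3.2] points out that the Jaccard estimate
$$\hat J=\frac{\hat n_A+\hat n_B-\hat n_{A\cup B}}{\hat n_{A\cup B}}$$
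may have to be trimmed to the feasible range $[0,\min(\hat n_A/\hat n_B,\hat n_B/\hat n_A)]$. Trimming repairs one answer, which then disagrees with the estimate obtained from the merged sketch.

### 1.1 Motivation and Contributions

Could a better estimator, or a better sketch, make trimming unnecessary? We answer this question for every number of sets. The table gives the optimal size for fixed $\delta<1/2$, up to factors $\varepsilon^{o(1)}$. The first row is classical.

| Requirement | Optimal size | $\delta=1/3$ | Attained by |
|---|---|---|---|
| none | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | standard sketches |
| two sets | $\varepsilon^{-1/\delta}$ | $\varepsilon^{-3}$ | bottom-$m$ MinHash |
| three or more sets | $\varepsilon^{-1-2/\delta}$ | $\varepsilon^{-7}$ | SetSketch with any base |

The lower bounds hold for arbitrary mergeable sketches and arbitrary estimators. The two-set bound does not even require monotonicity. It applies as soon as estimated intersections of two sets are never negative. The upper bounds use existing data structures and change only the estimator.

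### 1.2 SetSketch

SetSketch [9] has $m$ registers, a base $b>1$, and a rate $a>0$. For a set $A$ of size $n$,
$$K_i=\max_{e\in A}\lfloor1-\log_b h_i(e)\rfloor,\qquad h_i(e)\sim\operatorname{Exp}(a),\qquad P(K_i\le j)=e^{-nab^{-j}}.$$
We use the variant with independent registers, without clipping their range, and set $K_i=-\infty$ for the empty set.

### 1.3 Bottom-$m$ MinHash

This sketch [1, 3] assigns an independent uniform value $h(e)\in(0,1)$ to each element. It retains the $m$ elements of $A$ with the smallest values, or all of $A$ if $|A|\le m$.

### 1.4 Further Related Work

Joint estimators based on maximum likelihood or on a common sample [6, 8, 12, 19] are often much more precise than inclusion-exclusion, and can give nonnegative regions within one query. They are not designed to make those regions add up to the estimates reported for the same sets in other queries. Known space bounds for cardinality estimation [14, 21] impose no consistency requirement.

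The closest precedent we know concerns linear embeddings of $\ell_1$ into $\ell_1$. Li, Woodruff, and Yasuda [13] preserve the norm of a fixed vector in dimension $\exp(\tilde O(1/(\varepsilon\delta)))$. They note that a bound of Wang and Woodruff [20] forces dimension exponential in $1/\sqrt\delta$. That bound concerns linear maps with a prescribed estimator and does not apply here. We borrow from [13] the use of widely spaced sampling rates with a random shift.

Cohen, Nelson, Sarlós, Singhal, and Stemmer [5] attack mergeable sketches using small cores and determining pools. Lemma 2 is their bound on cores, and Lemma 3 is a variant of their pools. Lemma 4 extends a consequence of Spitzer's identity [18] beyond sums, by a commutative form of Lazard elimination [16]. Lemma 7 uses an anticoncentration argument of Littlewood–Offord–Erdős type [7].

## 2 Methodology

Let $U$ be a finite universe. A *mergeable sketch of size $s$* uses a random seed to select a map $S$ from subsets of $U$ to at most $2^s$ states, such that $S(A)$ and $S(B)$ determine $S(A\cup B)$. An *estimator* is a real function of the seed and the state. We write $f(A)$ for its value and require $f(\emptyset)=0$. The seed does not count toward the size.

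The estimator is *accurate* if
$$P\big(|f(A)-|A||\le\varepsilon|A|\big)\ge1-\delta\qquad\text{for every }A\text{ with }|A|\le N.$$

We say that $A$ *absorbs* $e$ if $S(A\cup\{e\})=S(A)$. By mergeability, every superset of $A$ then absorbs $e$. Likewise, $X\subseteq Y\subseteq Z$ and $S(X)=S(Z)$ imply $S(Y)=S(Z)$.

### 2.1 Consistency

Given $A_1,\dots,A_k$ and a nonempty index set $\mathcal I$, inclusion-exclusion estimates the number of elements lying in exactly the sets indexed by $\mathcal I$ as
$$\sum_{\mathcal J\subseteq\mathcal I}(-1)^{|\mathcal J|+1}f\Big(\bigcup_{i\in\mathcal J\cup\mathcal I^c}A_i\Big).\tag{1}$$
By Möbius inversion, these are the only region sizes that agree with $f$ on all unions.

We call $f$ *$k$-consistent* if (1) is nonnegative for every seed and all inputs, and *$\infty$-consistent* if this holds for every $k$. In particular, 2-consistency means that $f$ is monotone and subadditive:
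$$\max(f(A),f(B))\le f(A\cup B)\le f(A)+f(B).$$
These are the inequalities that keep $\hat J$ in its feasible range.

### 2.2 Optimal Sizes

Logarithms are natural unless a base is given. Put
$$L=\frac1\delta\log\frac{1+\varepsilon}{2\varepsilon}.$$
We consider two limits:

- **High precision:** $\delta\in(0,1/2)$ is fixed and $\varepsilon\to0$.
- **High confidence:** $\varepsilon\in(0,1)$ is fixed and $\delta\to0$.

In both we assume
$$|U|\ge N^3,\qquad (\log N)/L\to\infty,\qquad\log\log|U|=o(L).$$
Thus storing the whole set is too expensive, while the length of one element does not affect exponents. Both sketches of Section 1 have size at most $m\log_2(|U|+1)=me^{o(L)}$.

**Theorem 1.** *In both limits, the minimum size of a mergeable sketch with an accurate 2-consistent estimator is*
$$\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^{(1+o(1))/\delta}.$$
*The lower bound holds for all subadditive estimators, monotone or not.*

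**Theorem 2.** *In the high precision limit, for every $3\le k\le\infty$, the minimum size of a mergeable sketch with an accurate $k$-consistent estimator is*
$$\varepsilon^{-1-2/\delta+o(1)}.$$
*It is attained by SetSketch with any fixed base and $O(\varepsilon^{-1-2/\delta})$ registers.*

Section 3 proves the upper bounds and Section 4 the lower bounds. The lemmas are proved in the appendix.

### 2.3 Failure across Scales

For the lower bounds we fix the seed and draw a random input. Let $\mu$ be the uniform distribution on $U$. We use two versions of a failure measure $\Phi$.

For two sets, let $\phi_j$ be the probability that the estimate for $j$ independent draws from $\mu$ differs from $j$ by more than $\varepsilon j$. Define
$$\Phi(T',T]=\sum_{T'<j\le T}\phi_j/j.$$
For $j\le N$, the draws are distinct except with probability at most $1/N$. Averaging over the seed therefore gives $\mathbb E\phi_j\le\delta+1/N$.

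For three sets we use Poisson samples. A *sample of intensity $\Lambda$* is the set of elements hit by a Poisson process on $U$ with that intensity. Let $(A_t)$ be the increasing family of samples of intensity $t\mu$, and define
$$\phi(t)=P(|f(A_t)-t|>2\varepsilon t),\qquad\Phi(T',T]=\int_{T'}^T\phi(t)\,\frac{dt}t.$$
For $\varepsilon^{-3}\le t\le N/2$, Chebyshev's inequality shows that $|A_t|$ is within $\varepsilon t/2$ of $t$ except with probability $O(\varepsilon+1/N)$. Hence $\mathbb E\phi(t)\le\delta+o(1)$ in the high precision limit.

In both cases, $\mathbb E\Phi(\varepsilon^{-3},N/2]\le(1+o(1))\delta\log N$. Call $(T',T]$ *$\alpha$-dense* if $\Phi(T',T]\ge\alpha\log(T/T')$.

**Tiling principle.** *Let $R\ge2$, $T_0\ge R\varepsilon^{-3}$, and $\log T_0=O(L)$. Suppose that for every seed and every $T\in[T_0,N/2]$ there is an $\alpha$-dense interval $(T',T]$ with $T/R\le T'\le T/2$. Then $\alpha\le(1+o(1))\delta$.*

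To see this, start at $N/2$ and repeatedly pass from $T$ to $T'$ until falling below $T_0$. The disjoint intervals obtained have total measure at least $\alpha\log(N/(2T_0))=(1-o(1))\alpha\log N$. Now average over the seed.

## 3 Estimation

### 3.1 Two Sets

Give each element a nonnegative weight that is nonincreasing in $h(e)$. The total weight of the bottom-$m$ sketch of $A$ equals the largest weight of a subset of $A$ with at most $m$ elements. It is therefore monotone and subadditive, and so is any maximum of such functions. Both estimators below have this form.

Throughout, $n=|A|$, and $\theta$ is uniform on $[0,1)$ and is part of the seed.

**High confidence.** For $\rho>1$, let $m=\lceil\rho\delta^{-4}\rceil$ and $\mathcal G=\{\rho^{-j-\theta}:j=0,1,\dots\}$. Define
$$f(A)=\frac{1-\varepsilon}{1-\delta}\ \max_{\tau\in\mathcal G\cup\{1\}}\frac{|\{e\in S(A):h(e)\le\tau\}|}{\tau}.$$

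If $n\le m$, the term $\tau=1$ gives $f(A)\ge(1-\varepsilon)n$. Otherwise some $\tau\in\mathcal G$ satisfies $m/\rho<n\tau\le m$. By Chebyshev's inequality, its term gives the same bound except with probability at most $\delta^2$.

Put $\lambda=(1-\delta)(1+\varepsilon)/(1-\varepsilon)$, which exceeds 1 for small $\delta$. A union bound over $\mathcal G$, averaged over $\theta$, gives (see Lemma 1)
$$P\big(f(A)>(1+\varepsilon)n\big)\le\frac1{\log\rho}\int_0^1P\big(\operatorname{Bin}(n,\tau)>\lambda n\tau\big)\frac{d\tau}\tau\le\frac{\log(\lambda/(\lambda-1))}{\log\rho}.$$
Choose $\rho$ to make the right side $\delta-\delta^2$. Then $f$ is accurate and $\log m=(1+o(1))L$.

**High precision.** Here we use skewed weights, which make the error much more likely to be negative than positive. Fix $0<\eta<\delta$ and put $\gamma=(\delta-\eta)/4$. Let $\mathcal G=\{\gamma\rho^{-j-\theta}:j=0,1,\dots\}$ for a constant $\rho$ chosen below. Define
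$$f(A)=\max\Big\{|S(A)|,\ \max_{\tau\in\mathcal G}\ \eta\tau^{-\eta}\!\!\sum_{e\in S(A),\,h(e)\le\tau}\!\!h(e)^{\eta-1}\Big\}.$$

The total variation distance between $\operatorname{Bin}(n,\gamma)$ and $\operatorname{Poisson}(n\gamma)$ is at most $\gamma$ [2]. At the cost of failure probability $\gamma$, we can therefore identify the points $nh(e)\le n\gamma$ with the points of a unit-rate Poisson process $\Pi$ in $(0,n\gamma]$. Before restriction to the $m$ smallest points, the term with threshold $\tau=z/n$ equals
$$n\big(1+\eta z^{-\eta}W(z)\big),\qquad W(z)=\sum_{x\in\Pi,\,x\le z}x^{\eta-1}-\frac{z^\eta}\eta .$$

Since $\eta<1/2$, the martingale $W$ satisfies $\mathbb E|W(z)|\le C:=2/\eta+(1-2\eta)^{-1/2}$ and converges almost surely. The points $x^{\eta-1}$ have tail intensity $y^{-1/(1-\eta)}$. Thus $W(\infty)$ has a centered, spectrally positive stable law of index $1/(1-\eta)\in(1,2)$. Such a variable is negative with probability equal to the reciprocal of its index [4, Chapter VIII], so $P(W(\infty)<0)=1-\eta$.

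On that event, $\{z:W(z)>0\}$ is bounded. It is also bounded away from zero, because $W<0$ before the first point. Its measure $w$ under $dz/z$ is therefore finite, and the random grid $n\mathcal G$ meets it with conditional probability at most $\min(1,w/\log\rho)$. By dominated convergence, a sufficiently large constant $\rho$ gives $P(f(A)>n)\le\eta+\gamma$ in the Poisson model, uniformly in $n$.

Underestimation is impossible for $n\le m$. For $n>m$, take $z\in n\mathcal G$ with $\gamma m/\rho<z\le\gamma m$. By Markov's inequality, more than $m$ points lie below $z$ with probability at most $\gamma$. Moreover,
$$P\big(\eta z^{-\eta}|W(z)|>\varepsilon\big)\le C\eta(\gamma m/\rho)^{-\eta}/\varepsilon\le\gamma$$
for a suitable $m=O(\varepsilon^{-1/\eta})$.

The total failure probability is at most $\eta+4\gamma=\delta$. Letting $\eta$ approach $\delta$ completes the upper bound of Theorem 1.

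### 3.2 Any Number of Sets

For SetSketch, let $C_j=|\{i:K_i>j\}|$ and set
$$d=\Big\lceil\frac1\delta\Big(\log_b\frac4{\varepsilon^2}+\frac{4b}{b-1}\Big)\Big\rceil,\qquad\rho=b^d,\qquad m=\lceil\rho/\varepsilon\rceil=O(\varepsilon^{-1-2/\delta}).$$
Choose a residue $\theta$ modulo $d$ uniformly as part of the seed, and define
$$f(A)=\frac1{am}\sum_{j\equiv\theta\ (\mathrm{mod}\ d)}b^jC_j.\tag{2}$$
The original estimator of [9] is a scaled harmonic mean of the values $b^{K_i}$. Estimator (2) is a scaled arithmetic mean of those values after coarse rounding.

It is a nonnegative combination of functions $A\mapsto\mathbf 1[A\cap X\ne\emptyset]$. For each of them, (1) equals 1 if $\mathcal I=\{i:A_i\cap X\neq\emptyset\}$ and 0 otherwise. Hence (2) is $\infty$-consistent.

For accuracy, let $x_j=nab^{-j}$. Then $C_j\sim\operatorname{Bin}(m,1-e^{-x_j})$, and $f(A)/n$ is the sum of $C_j/(mx_j)$ over the selected levels. Exactly one selected value $x$ lies in $(\varepsilon/\rho,\varepsilon]$. Write $v=x\rho/\varepsilon\in(1,\rho]$. The contributions are as follows:

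- The term for $x$ has mean in $[1-\varepsilon/2,1]$ and variance at most $1/(mx)\le1/v$.
- The terms with $x_j>x$ sum to at most $2/(x\rho)=2/(\varepsilon v)$.
- The terms with $x_j<x$ all vanish except with probability at most $mx/\rho\le2v/\rho$.

If $v\ge4/\varepsilon^2$, the failure probability is thus at most $4/(\varepsilon^2v)+2v/\rho$.

As $\theta$ varies, $v$ runs through $d$ terms of a geometric progression with ratio $b$. At most $1+\log_b(4/\varepsilon^2)$ of them are below $4/\varepsilon^2$. The failure bounds for the others sum to at most $3b/(b-1)$. Dividing by $d$ gives failure probability at most $\delta$, which proves the upper bound of Theorem 2.

## 4 Lower Bounds

### 4.1 Two Sets

Let $f$ be subadditive and fix the seed. Most elements of a large random set can be discarded without changing its sketch. We show that if smaller sets are rarely overestimated, the remaining elements can be covered so cheaply that the large set is often underestimated.

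Let $s\ge1$, $0<\gamma\le1/2$, $r=\lceil2\log_2N\rceil$, and $R=2sr/\gamma^2$. Suppose that $3R/(\gamma\varepsilon)\le T\le N$.

We can mark the draws from $\mu$ independently, with probabilities depending on the element, so that the following hold (see Lemma 3):

- A draw is marked with probability at most $2sr/(\gamma T)$.
- For each $j\in(\gamma T,T]$, the marked elements among $j$ draws have the same sketch as all $j$ elements, except with probability at most $1/N$.

For a multiset $v$ of marked and unmarked draws, let $\tilde f(v)$ be the minimum of $f(Y)$ over all sets $Y$ of elements of $v$ that include every marked element. Taking unions of minimizers shows that $\tilde f$ is subadditive. Hence
$$\sigma(v)=|v|-\frac{\tilde f(v)}{1+\varepsilon+\gamma\varepsilon}$$
is superadditive.

Let $V_j$ be the multiset of $j$ independent draws. For every superadditive $\sigma$ and every $J\ge0$ (see Lemma 4),
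$$\sum_{1\le j\le T}P\big(1\le\sigma(V_j)\le J\big)\le J\exp\Big(\sum_{1\le j\le T}\frac{P(\sigma(V_j)<1)}j\Big).\tag{3}$$

We first bound the exponent. The event $\sigma(V_j)<1$ requires a marked draw, so the indices $j\le T/R$ contribute at most $2sr/(\gamma R)=\gamma$. For $j>T/R$, an estimate within $\varepsilon j$ of $j$ implies $\sigma(V_j)\ge j\gamma\varepsilon/3\ge1$. These indices therefore contribute at most $\Phi(T/R,T]$.

For the left side, let $j>\gamma T$. Suppose the estimate is within $\varepsilon j$ of $j$ and the marked elements give the full sketch. Then every admissible $Y$ has that same sketch, so $\tilde f(V_j)\ge(1-\varepsilon)j$. Thus
$$1\le\sigma(V_j)\le J:=\frac{(2+\gamma)\varepsilon}{1+\varepsilon}T$$
with probability at least $1-\phi_j-1/N$. Substituting into (3) and dividing by $T$ yields, for every seed,
$$1-\gamma-\frac2T-\Phi(\gamma T,T]\ \le\ \frac{(2+\gamma)\varepsilon}{1+\varepsilon}\exp\big(\gamma+\Phi(T/R,T]\big).\tag{4}$$

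Suppose now that size $s=e^{cL}$ suffices along a sequence of parameters, for a constant $0<c<1$. Put $\alpha=\delta/c'$, where $c'\in(c,1)$ is a constant with $\alpha<1/2$. Take $\gamma=1/2$ for high precision and $\gamma=\delta$ for high confidence. In both cases $\log R=(c+o(1))L$.

If $(\gamma T,T]$ is not $\alpha$-dense, the left side of (4) is at least $(1-\log2)/2-o(1)$ in the first case and $1-o(1)$ in the second. Consequently,
$$\Phi(T/R,T]\ge(1-o(1))\log\frac{1+\varepsilon}{2\varepsilon}\ge\alpha\log R.$$
So one of the two intervals is always $\alpha$-dense. The tiling principle with $T_0=3R/(\gamma\varepsilon^3)$ gives $\delta/c'\le(1+o(1))\delta$, a contradiction. This proves Theorem 1. ∎

### 4.2 Three Sets

A 3-consistent $f$ is monotone and submodular, by (1) with $|\mathcal I|=1$ and $|\mathcal I|=2$. Write
$$f(X\mid Y)=f(X\cup Y)-f(Y),\qquad I(X,Y)=f(X)+f(Y)-f(X\cup Y),$$
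and identify elements with singletons. The estimated intersection $I$ is symmetric and satisfies $0\le I(X,Y)\le f(X)$. By submodularity it is monotone in each argument. The case $|\mathcal I|=3$ of (1) says exactly that
$$I(X,Y\cup Z)\le I(X,Y)+I(X,Z).\tag{5}$$

Inequality (5) causes the extra factor $1/\varepsilon$. Accurate estimates for two disjoint sets of size $n$ and their union give an intersection of $O(\varepsilon n)$. By (5), it takes about $1/\varepsilon$ such sets to hide another one. The sketch must therefore remain sensitive to new elements far beyond the scale $n$.

Suppose that size $s=\varepsilon^{-c}$ suffices along a sequence $\varepsilon\to0$, with a constant $c<1+2/\delta$. Since $\delta<1/2$, we may assume $c>5$. Fix $\alpha$ and an integer $w\ge2$ with
$$\delta<\alpha<\frac2{c-1},\qquad\eta:=1-\frac{2\alpha w}{w-1}>0.$$
In the rest of this proof, including Lemmas 6 and 7, implicit constants depend only on $c,\alpha,w$. All estimates are uniform in the seed and in $T$.

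Fix a seed and a scale $T$ for which neither $(T/2,T]$ nor $(T/2^w,T]$ is $\alpha$-dense. Then there is an $x$ (see Lemmas 6 and 7) with
$$\Omega(1/\varepsilon)\le T/x\le O(\varepsilon s),\qquad\Phi(x,T]\ge(1-o(1))\min\Big(2\log\frac1\varepsilon,\ \log\frac Tx\Big).\tag{6}$$
Since $\log(T/x)\le(c-1)\log(1/\varepsilon)+O(1)$, the interval $(x,T]$ is $\alpha$-dense.

Every $T$ is therefore the right end of an $\alpha$-dense interval. The tiling principle with $R=\varepsilon^{-c}$ and $T_0=\varepsilon^{-c-3}$ gives $\alpha\le\delta+o(1)$, a contradiction. This proves Theorem 2. ∎

## 5 Comparison

Inequality (4) is not asymptotic, so it allows a concrete comparison with unconstrained estimation. Take $\varepsilon=0.01$, $\delta=0.05$, $N=10^{18}$, and 192-bit elements. By the normal approximation and the standard error $1.04/\sqrt m$, SetSketch with $b=2$ needs about 42,000 six-bit registers, or roughly 31 kB.

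Suppose an accurate subadditive estimator existed for size $s=2\cdot10^{11}$. With $T=N$ and $\gamma=1/4$, we have $r=120$ and $R=3840s$, so (4) applies. The expectations of $\Phi(T/4,T]$ and $\Phi(T/R,T]$ are at most $0.07$ and $1.72$. By Markov's inequality, some seed makes them smaller than $0.25$ and $2.5$, respectively. For that seed, the left side of (4) exceeds $0.49$ and the right side is below $0.35$.

At this accuracy, every mergeable sketch whose inclusion-exclusion intersections are never negative therefore needs more than 25 GB.

## 6 Conclusion

We have determined the exponent of the space needed for consistent inclusion-exclusion with any number of sets. Two sets already force exponential dependence on $1/\delta$. A third set more than doubles the exponent, and from then on SetSketch is optimal among all mergeable sketches. Negative inclusion-exclusion estimates thus cannot be designed away at practical sizes and confidence levels.

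Our results require consistency on all inputs. They leave open the optimal cost when consistency is needed only with high probability for each fixed query, as well as the lower-order factors in both theorems.

## A Proofs

**Lemma 1.** *For $n\ge1$ and $\lambda>1$,*
$$\int_0^1P\big(\operatorname{Bin}(n,\tau)>\lambda n\tau\big)\frac{d\tau}\tau\le\log\frac\lambda{\lambda-1}.$$

*Proof.* With $u=1/\lambda$, the integral is
$$F(u)=\sum_{j=1}^n\binom nj\int_0^{uj/n}\tau^{j-1}(1-\tau)^{n-j}\,d\tau .$$
Cauchy's form of Abel's identity [17, Section 1.5] states that
$$\sum_{i=0}^M\binom Mi(x+iz)^i(y-iz)^{M-i}=\sum_{i=0}^M\frac{M!}{(M-i)!}z^i(x+y)^{M-i}.$$
Applying it with $M=n-1$, $x=z=u/n$, and $y=1-u/n$ gives
$$F'(u)=\sum_{j=1}^n\binom{n-1}{j-1}\Big(\frac{uj}n\Big)^{j-1}\Big(1-\frac{uj}n\Big)^{n-j}\le\sum_{i\ge0}u^i=\frac1{1-u}.$$
Integrate, using $F(0)=0$. ∎

**Lemma 2.** *For every seed and every set $A$, at most $s$ elements $e\in A$ are not absorbed by $A\setminus\{e\}$.*

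*Proof.* Let $G$ be the set of these elements. Suppose $X,Y\subseteq G$, $e\in X\setminus Y$, and $S(A\setminus X)=S(A\setminus Y)$. Merging with $A\setminus\{e\}$ gives $S(A\setminus\{e\})=S(A)$, a contradiction. So the $2^{|G|}$ states $S(A\setminus X)$ are distinct. ∎

**Lemma 3.** *Fix a seed, a real $t>0$, and an integer $r\ge1$. There are marking probabilities $\pi\in[0,1]^U$ with $\int\pi\,d\mu\le2sr/t$ and the following property. For every integer $j>t$, the marked elements among $j$ independent draws have the same sketch as all $j$ elements, except with probability at most $j2^{-r}$.*

*Proof.* Put $d=\lfloor t/r\rfloor$. Let $p_e(\pi)$ be the probability that the marked elements among $d$ draws do not absorb $e$. This is a polynomial in $\pi$. By Brouwer's theorem, the map
$$\pi_e\mapsto\min\big(1,\max(0,\pi_e+p_e(\pi)-\tfrac12)\big)$$
has a fixed point. There, $\pi_e>0$ implies $p_e\ge1/2$, and $\pi_e<1$ implies $p_e\le1/2$.

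By Lemma 2, among $d+1$ draws at most $s$ are marked and not absorbed by the other marked draws. Taking expectations gives $(d+1)\int\pi_ep_e\,d\mu\le s$. Hence $\int\pi\,d\mu\le2s/(d+1)\le2sr/t$.

Now condition on one of the $j$ draws being an unmarked $e$. Then $p_e\le1/2$. The other draws contain $r$ independent blocks of length $d$, so their marked elements fail to absorb $e$ with probability at most $2^{-r}$. A union bound completes the proof. ∎

**Lemma 4.** *Let $V_j$ be the multiset of $j$ independent, identically distributed letters from a finite alphabet. Let $\sigma$ be a real function on multisets with $\sigma(v+v')\ge\sigma(v)+\sigma(v')$. Then (3) holds for all $T\ge1$ and $J\ge0$.*

*Proof.* Let $\mathcal M$ consist of the nonempty multisets $v$ with $\sigma(v)\ge1$ or $|v|>T$. This family is closed under addition.

Introduce a commuting variable $z_e$ for each letter $e$, and let $\nu_e$ be the probability of that letter. Define the formal power series
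$$\beta_0=\sum_e\nu_ez_e,\qquad F=-\log(1-\beta_0)=\sum_{v\ne0}\frac{P(V_{|v|}=v)}{|v|}z^v .$$
Let $G$ be the part of $F$ with exponents in $\mathcal M$. We claim that
$$G=-\log(1-\beta)=\sum_{i\ge1}\beta^i/i\tag{7}$$
for a series $\beta$ with nonnegative coefficients and exponents in $\mathcal M$.

For $d=1,2,\dots$, let $x_d$ be the sum of the terms of $\beta_{d-1}$ that have degree $d$ and exponent outside $\mathcal M$. Define $\beta_d$ by $1-\beta_d=(1-\beta_{d-1})\exp(x_d)$. Expanding gives
$$\beta_d=(\beta_{d-1}-x_d)\exp(x_d)+\sum_{i\ge2}\frac{i-1}{i!}x_d^i .$$
By induction, all coefficients are nonnegative. Moreover, $\beta_d$ agrees with $\beta_{d-1}-x_d$ up to degree $d$. The coefficients therefore stabilize, and the limit $\beta$ has exponents only in $\mathcal M$.

By construction, $-\log(1-\beta)=F-\sum_dx_d$. The left side has exponents only in $\mathcal M$, because $\mathcal M$ is closed under addition. The series $\sum_dx_d$ has none there. This proves (7).

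A multiset with $|v|\le T$ and $1\le\sigma(v)\le J$ cannot be a sum of more than $J$ members of $\mathcal M$. Its coefficient in (7) thus comes only from indices $i\le J$. Setting all variables equal to $z$, we obtain, coefficient by coefficient,
$$\sum_{j\le T}P\big(1\le\sigma(V_j)\le J\big)\frac{z^j}j\ \le\ \sum_{1\le i\le J}\frac{\beta(z)^i}i.\tag{8}$$

Finally, $1-\beta(z)=(1-z)\exp Q(z)$, where $Q(z)=\sum_{j\le T}P(\sigma(V_j)<1)z^j/j$ is a polynomial. So $\beta$ is entire, $\beta(1)=1$, and $\beta'(1)=\exp Q(1)$. Differentiating (8) at $z=1$ gives (3). ∎

**Lemma 5.** *Let $\psi$ be monotone and subadditive on subsets of $U'\subseteq U$, with $\psi(\emptyset)=0$ and $\psi(e)\le y$ for all $e\in U'$. If a Poisson sample $A'$ of $U'$ satisfies $P(\psi(A')\le v)\ge q>0$, then $\mathbb E\psi(A')\le(v+y)/q$.*

*Proof.* Generate the sample during one unit of time. Start a new piece immediately after the value of the current piece exceeds $v$. Every piece has value at most $v+y$. By the strong Markov property, each piece is the last with conditional probability at least $q$. The expected number of pieces is therefore at most $1/q$, and subadditivity gives the claim. ∎

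The last two lemmas use the assumptions and notation of Section 4.2, together with three facts about a sample $D$ of intensity $\Lambda$. For monotone submodular $g\ge0$,
$$\int\mathbb Eg(e\mid D)\,d\Lambda\le\mathbb Eg(D).\tag{9}$$
Indeed, the expectation of $g$ at intensity $t\Lambda$ is nonnegative and concave in $t$, and the left side is its derivative at $t=1$. The Poincaré inequality [11, Chapter 18] states that
$$\operatorname{Var}g(D)\le\int\mathbb E\big[g(e\mid D)^2\big]\,d\Lambda.\tag{10}$$
By the Mecke equation [11, 15], the integral below is the expected number of points not absorbed by the other points. Lemma 2 therefore gives
$$\int P(D\text{ does not absorb }e)\,d\Lambda\le s.\tag{11}$$

**Lemma 6.** *Suppose that neither $(T/2,T]$ nor $(T/2^w,T]$ is $\alpha$-dense. Then there are $n\in(T/2^w,T/2]$, $y=\Theta(\varepsilon n)$, and an integer $M=\Theta(1/\varepsilon)$ with the following property. If $U'=\{e:f(e)\le y\}$ and $D$ is a sample of intensity $n\mu+Mn\mu|_{U'}$, then*
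$$\int_{U'}\mathbb Ef(e\mid D)\,d\mu=\Omega(1),\qquad\mathbb Ef(A_n\cap U')=O(n).$$

*Proof.* Put $y_0=4\varepsilon T$.

*Step 1: Small increments carry constant mass.* The times $t\in(T/2,T]$ with $|f(A_t)-t|\le2\varepsilon t$ have expected total length at least $(T/2)(1-\alpha)\log2>T/6$. Each such time lies within $y_0/2$ of a value taken by the nondecreasing step function $f(A_t)$ on this interval. Their total length is therefore at most $y_0+\sum\min(\text{jump},y_0)$. Taking expectations and using submodularity gives, for small $\varepsilon$,
$$\int\mathbb E\min\big(f(e\mid A_{T/2}),y_0\big)\,d\mu\ge\frac{T/6-y_0}{T/2}\ge\frac14.\tag{12}$$

*Step 2: Two samples often have a small estimated intersection.* Split $\phi=\phi^++\phi^-$ into overestimation and underestimation. We have
$$\int_{T/2^w}^{T/2}\big(2\phi^+(t)+\phi^-(2t)\big)\frac{dt}t\le2\Phi(T/2^w,T]<2\alpha w\log2 .$$
So some $n\in(T/2^w,T/2]$ satisfies $2\phi^+(n)+\phi^-(2n)\le1-\eta$. For independent copies $A,B$ of $A_n$, it follows that the event
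$$\mathcal E=\{f(A)\le T,\ f(B)\le T,\ I(A,B)\le y_0\}$$
has probability at least $\eta$.

*Step 3: Heavy elements can be removed.* Let $y=2^{w+7}y_0/\eta$ and $V=U\setminus U'$. We claim that $y_0\mu(V)\le1/8$. Suppose otherwise, so that $n\mu(V)=\Omega(1/\varepsilon)$.

Call $B$ *open* if at least half of the elements $e\in V$ satisfy $I(e,B)\le y_0$. If $B$ is not open, then with probability $1-o(1)$ the sample $A$ contains an element violating this inequality, and $\mathcal E$ fails. So with probability at least $\eta/2$, the sample $B$ is open and $f(B)\le T$.

In that case, the monotone submodular function $g=\min(f,2T)$ satisfies $g(e\mid B)\ge y/2$ on at least half of $V$, because $f(e\mid B)=f(e)-I(e,B)$. Now (9) gives the contradiction
$$2^{w+1}>\frac{2T}n\ge\int\mathbb Eg(e\mid B)\,d\mu\ge\frac{\eta\,\mu(V)\,y}8>2^{w+1}.$$

Write $A'=A\cap U'$ and $B'=B\cap U'$. By the claim, (12), submodularity, and (9),
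$$\mathbb Ef(A')\ge n\int_{U'}\mathbb Ef(e\mid A_{T/2})\,d\mu\ge n/8.$$
Lemma 5 gives $\mathbb Ef(A')\le(T+y)/\eta=O(n)$. Inequalities (10) and (9) give $\operatorname{Var}f(A')\le y\,\mathbb Ef(A')=O(\varepsilon n^2)$. Thus $f(A')\ge n/10$ with probability $1-o(1)$. On $\mathcal E$ we have $I(A',B)\le y_0$, so
$$\mathbb Ef(A'\mid B)\ge(\eta-o(1))(n/10-y_0)\ge\eta n/12.\tag{13}$$

*Step 4: Many light samples do not hide another one.* We have $P(I(A',B')\le y)\ge\eta$. So with probability at least $\eta/2$ over $B'$, the conditional probability of this event is at least $\eta/2$. For each such $B'$, Lemma 5 and (5) give
$$\psi(B'):=\mathbb E_{A'}I(A',B')\le4y/\eta .$$
The function $\psi$ also satisfies the hypotheses of Lemma 5. A second application gives $\mathbb EI(A',B')\le10y/\eta^2$.

Let $M=\lfloor\eta^3n/(240y)\rfloor=\Theta(1/\varepsilon)$. Realize $D$ as the union of $B$ and $M$ further independent copies of $B'$. By (5) and (13),
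$$\mathbb Ef(A'\mid D)\ge\mathbb Ef(A'\mid B)-M\,\mathbb EI(A',B')\ge\eta n/24 .$$
Submodularity gives $f(A'\mid D)\le\sum_{e\in A'}f(e\mid D)$. Hence $\int_{U'}\mathbb Ef(e\mid D)\,d\mu\ge\eta/24$. ∎

**Lemma 7.** *Under the hypotheses of Lemma 6, some $x$ satisfies (6).*

*Proof.* Put $\ell=\log(1/\varepsilon)$. Let $D'$ have half the intensity of $D$. For $e\in U'$ and $0<z\le y$, define
$$p(e,z)=P\big(f(e\mid D)\ge z\big),\qquad q(e,z)=P\big(f(e\mid D')\ge z\big).$$
Since $D$ is a union of two independent copies of $D'$, submodularity gives $p\le q^2$. The sample $D'$ contains a copy of $A_n\cap U'$. By Lemma 6 and (9), there are therefore constants $\kappa,C>0$ with
$$\iint p\,dz\,d\mu\ge\kappa,\qquad\iint q\,dz\,d\mu\le C.$$

The region where $q<\kappa/(4C)$ contributes at most $\kappa/4$ to the first integral. By (11), so does the region where $z<z_0:=\kappa Mn/(4s)$. With $H_z=\{e\in U':q(e,z)\ge\kappa/(4C)\}$, it follows that $z_0<y$ and
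$$\int_{z_0}^y\mu(H_z)\,dz\ge\kappa/2.$$
As $\log(y/z_0)=O(\ell)$, some $x\in[z_0,y]$ satisfies $x\mu(H_x)=\Omega(1/\ell)$. Its range gives the bounds on $T/x$ in (6).

Write $H=H_x$, and consider any $t$ with
$$x\ell^2\le t\le\min(x\varepsilon^{-2},n)/\ell^2.\tag{14}$$
The sample $D'$ contains $\lfloor n/(2t)\rfloor=\Omega(\ell^2)$ independent copies of $A_t$. For every $e\in H$, submodularity gives
$$P\big(f(e\mid A_t)\ge x\big)\ge\big(\kappa/(4C)\big)^{1/\lfloor n/(2t)\rfloor}=1-o(1).$$

Generate $A_t$ from three independent ingredients: its part $X$ outside $H$, a sequence $e_1,e_2,\dots$ of uniform draws from $H$, and a Poisson variable $Z$ of mean $t\mu(H)$. Put $Y_j=f(X\cup\{e_1,\dots,e_j\})$. Then $f(A_t)=Y_Z$, and the preceding bound shows that $Y_{Z+1}-Y_Z\ge x$ with probability $1-o(1)$.

The sequence $(Y_j)$ is nondecreasing. So at most $1+4\varepsilon t/x$ indices satisfy both $|Y_j-t|\le2\varepsilon t$ and $Y_{j+1}-Y_j\ge x$. The variable $Z$ is independent of this sequence and takes each value with probability $O((t\mu(H))^{-1/2})$. Therefore
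$$1-\phi(t)\le o(1)+O\Big(\big(1+\varepsilon t/x\big)\sqrt{\ell x/t}\Big)=o(1)$$
uniformly on (14).

That interval lies in $(x,T]$ and has logarithmic length $\min(2\ell,\log(T/x))-O(\log\ell)$. Since $\log(T/x)\ge\ell-O(1)$, this proves (6). ∎
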